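\documentclass{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{\Large Noisy Gradient Descent Creates Phase Transitions\\ in Convex Mean-Field Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
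\maketitle

\begin{abstract}
Mean-field Langevin dynamics (MFLD) with a convex loss has a single equilibrium, and $N$ particles approximate it uniformly in time. \citet{nit24} showed that the error at equilibrium is $O(1/N)$, with no dependence on the log-Sobolev constant $\alpha$. These results are meant to describe noisy gradient descent, the time discretization of MFLD. We prove that their conclusions can fail for the algorithm at arbitrarily small step sizes, with the temperature and the smoothness constants held fixed. On two-layer cosine networks with the squared loss, noisy gradient descent can approximate any linearly confined McKean--Vlasov system with a bounded Lipschitz drift and odd pair force, including non-convex and non-gradient ones. Two training examples suffice for a phase transition. The infinite-width algorithm then has several stationary laws, and uniform-in-time propagation of chaos fails. The width-$N$ algorithm needs $e^{N}$ steps to mix, and its stationary law has relative entropy $\Omega(N)$ with respect to every i.i.d.\ law. The step size in these examples is of order $\alpha^{1/4}$. This order is sharp: below a constant multiple of $\alpha^{1/4}$, the infinite-width stationary law is unique for all smooth convex losses and bounded smooth neurons.
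\end{abstract}

\section{Introduction}
We study the standard algorithm for minimizing the entropy-regularized objective
\begin{equation}\label{eq:obj}
\cL(\mu)=F(\mu)+\lambda\,\mathrm{Ent}(\mu),
\end{equation}
where $F(\mu)$ is the regularized risk of the two-layer network $\E_{X\sim\mu}[h(X,\cdot)]$ and $\mathrm{Ent}$ is the negative entropy. The risk is not convex in the weights of a finite network, but it is convex in $\mu$. The algorithm is noisy gradient descent:
\begin{equation}\label{eq:ngd}
X_{k+1}^i=X_k^i-\eta\nabla\frac{\delta F(\mu_k)}{\delta\mu}(X_k^i)+\sqrt{2\lambda\eta}\,\xi_k^i,\qquad \mu_k=\frac1N\sum_{i=1}^N\delta_{X_k^i},
\end{equation}
with independent $\xi_k^i\sim\mathcal N(0,I_d)$. Its limit as $\eta\to0$ is the \emph{mean-field Langevin dynamics} (MFLD) of \citet{mei18} and \citet{hu21}.

In continuous time, convexity determines the long-time behavior. Under a logarithmic Sobolev inequality (LSI) with constant $\alpha$, MFLD converges exponentially to the minimizer $\mu_*$ \citep{nit22,chi22}. The $N$-particle system stays close to its mean-field limit for all time, a property called \emph{uniform-in-time propagation of chaos} \citep{crw22}. Its stationary law satisfies an LSI uniformly in $N$ \citep{wang24,cnz24}. \citet{nit24} proved that this law is within relative entropy $O(1/\lambda)$ of $\mu_*^{\otimes N}$, whatever the value of $\alpha$.

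Less is known about the algorithm itself. The bounds of \citet{swn23}, \citet{nit24} and \citet{nit25} contain an additive error of order $\eta/\alpha$ that remains when $N\to\infty$. They do not say whether \eqref{eq:ngd}, at a fixed small step size, has a single equilibrium, or whether a wide network follows its infinite-width limit for all time. One might expect both to hold once $\eta$ is small in terms of the smoothness and the temperature, so that $\alpha$ would drop out as it did from the particle error.

Phase transitions and oscillations are well known for mean-field systems that are non-convex or non-gradient from the outset \citep{daw83,lp20}. A recent example is the descent--ascent flow \citep{mpv26}. We know of no earlier result in which they arise from a small-step discretization of a convex problem.

\subsection{Contributions}
We show that the expectation above is false, and we find the step size at which uniqueness is lost.
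\begin{itemize}[itemsep=0mm,leftmargin=7mm]
\item Noisy gradient descent on cosine networks with the squared loss can approximate a general McKean--Vlasov particle system, at arbitrarily small step sizes (Theorem~\ref{thm:univ}). In particular, the neurons can be made to follow any prescribed smooth vector field on a ball (Corollary~\ref{cor:flow}).
\item A problem with two training examples has a phase transition (Theorem~\ref{thm:phase}). The algorithm loses uniqueness of the equilibrium, uniform-in-time propagation of chaos, the $O(1/N)$ particle approximation at equilibrium, and rapid mixing.
\item These examples have $\eta\asymp\alpha^{1/4}$. For $\eta\le c\alpha^{1/4}$, the infinite-width stationary law is unique for general smooth convex problems (Theorem~\ref{thm:unique}).
\end{itemize}
The mechanism is as follows. Langevin dynamics in a periodic potential has no net velocity. Its Euler discretization has a velocity of order $\eta^2$, whose sign depends on the asymmetry of the potential. In a network, the training residuals set this asymmetry, and the residuals depend on where the neurons are. This creates a second interaction between the neurons, which convexity does not constrain. We choose the training set so that this interaction dominates and has a prescribed form.

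The tools are classical. We use the expansion of \citet{tt90} and correctors from periodic homogenization \citep{blp78}, which \citet{gp18} applied to interacting diffusions. The velocity is a ratchet effect, and symmetry breaking in coupled ratchets is known in physics \citep{rei99}. The uniqueness proof uses a change of coordinates in the spirit of backward error analysis and postprocessing \citep{df12,vil15}, together with the Hilbert transform argument of \citet{kap66}. Section~\ref{sec:outline} gives an outline.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm. For a configuration $Z=(Z^1,\dots,Z^N)$, we set
\[
\avg{f(Z)}=\frac1N\sum_{i=1}^Nf(Z^i),\qquad \|Z\|=\avg{|Z|^2}^{1/2},
\]
and we often omit the particle index. We allow $N=\infty$. In that case there is one representative particle, $\mu_k$ in \eqref{eq:ngd} is its law, and $\avg\cdot$ is the expectation. A bound on averages stated with probability $1-e^{-cN}$ is then deterministic. Relative entropy is $\KL$, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The average of a $2\pi$-periodic function over a period is $\av(f)$.

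\section{Preliminaries}
This section fixes the model and recalls the bounds with which our results should be compared.

\subsection{Problem setting}
Given examples $(z_j,y_j)_{j\le n}$ and a weight decay $\lambda'\in(0,1]$, let
\[
F(\mu)=\frac1n\sum_{j=1}^n\ell\big(h_\mu(z_j),y_j\big)+\lambda'\,\E_{X\sim\mu}|X|^2,\qquad h_\mu(z)=\E_{X\sim\mu}[h(X,z)].
\]
With the residuals $r_j=\partial_1\ell(h_\mu(z_j),y_j)$, the first variation is
\[
\frac{\delta F(\mu)}{\delta\mu}(x)=\frac1n\sum_{j=1}^nr_jh(x,z_j)+\lambda'|x|^2 .
\]
The \emph{proximal Gibbs distribution} is $\hat\mu\propto\exp(-\frac1\lambda\frac{\delta F(\mu)}{\delta\mu})$.

\begin{assumption}\label{as:smooth}
Each $\ell(\cdot,y_j)$ is convex with an $L$-Lipschitz derivative. Each $h(\cdot,z_j)$ is smooth, and its derivatives of orders $0$ to $6$ are bounded by $R$. The residuals satisfy $|r_j|\le R$ for all $\mu$.
\end{assumption}

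\begin{assumption}\label{as:lsi}
Every $\hat\mu$ satisfies the LSI with constant $\alpha>0$, that is, $\KL(\nu\|\hat\mu)\le\frac1{2\alpha}\E_\nu|\nabla\log\frac{\rd\nu}{\rd\hat\mu}|^2$ for all $\nu$.
\end{assumption}

All our examples belong to the following class.

\begin{definition}
A \emph{cosine problem} has the loss $\ell(a,y)=\frac12(a-y)^2$ and the neuron $h(x,z)=\cos(\omega\cdot x+\varphi)$, where $z=(\omega,\varphi)$. Its data satisfy $|\omega_j|\le3$ and $|y_j|\le1$.
\end{definition}

Cosine problems satisfy Assumption~\ref{as:smooth} with absolute constants. By Lemma~\ref{lem:hs}, they satisfy Assumption~\ref{as:lsi} with $\alpha=(2\lambda'/\lambda)e^{-4/\lambda}$, and no valid constant exceeds $(2\lambda'/\lambda)e^{4/\lambda}$. Thus $\alpha\asymp\lambda'$ at a fixed temperature.

\subsection{Mean-field Langevin dynamics and its discretization}
The stationary law of the continuous-time $N$-particle system is the Gibbs measure $\mu_*^{(N)}\propto\exp(-\frac N\lambda F(\frac1N\sum_i\delta_{x^i}))$. Theorem~1 of \citet{nit24} gives
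\begin{equation}\label{eq:nitanda}
\KL\big(\mu_*^{(N)}\,\|\,\mu_*^{\otimes N}\big)\le\frac{LR^2}{2\lambda}.
\end{equation}
For the algorithm, \citet{nit25} bound the objective gap per particle by
\begin{equation}\label{eq:known}
O(1/N)+O(\eta/\alpha)+O(e^{-\alpha\lambda\eta k}),
\end{equation}
under a closely related LSI on conditional distributions. For linear $F$, extra smoothness improves the middle term to $O(\eta^2/\alpha)$, with constants that depend on the confinement \citep{mou22}.

For finite $N$ and $2\lambda'\eta<1$, the chain \eqref{eq:ngd} has a positive continuous transition density and a quadratic Lyapunov function. It therefore converges in total variation to a unique stationary law $\mu_\eta^{(N)}$, which has a finite second moment \citep{mt09}. In general this law is not the Gibbs measure. For $N=\infty$, the algorithm is a nonlinear recursion $\mu_{k+1}=\Phi(\mu_k)$, and its stationary laws are the fixed points of $\Phi$.

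\section{Main results}
We first describe what noisy gradient descent can simulate. We then derive the phase transition and show that its step size is of the smallest possible order.

\subsection{Universality of noisy gradient descent}
Let $b,K:\R^d\to\R^d$ be bounded and Lipschitz, with $K$ odd, and let $\sigma\ge0$. The target is the particle system
\begin{equation}\label{eq:target}
\rd\bar Z_t^i=\Big(-\bar Z_t^i+b(\bar Z_t^i)+\frac1N\sum_{l=1}^NK(\bar Z_t^i-\bar Z_t^l)\Big)\rd t+\sqrt2\,\sigma\,\rd W_t^i,
\end{equation}
or the corresponding McKean--Vlasov equation if $N=\infty$. Neither $b$ nor $K$ needs to be a gradient.

\begin{theorem}\label{thm:univ}
Fix the target \eqref{eq:target}, a temperature $\lambda>0$, and $T,M,H,\gamma>0$. There are $n\in\mathbb N$ and $c_1,c_2,\eta_0>0$ such that, for every $\eta\le\eta_0$, some cosine problem with $n$ examples and $\lambda'=c_1\eta^4$ has the following property. Set $Z_k=c_2\eta^2X_k$ and $t_k=2\lambda'\eta k$. If $\eta^{-6}\le N\le\infty$ and $\|Z_0\|\le M$, then \eqref{eq:ngd} can be coupled with the solution of \eqref{eq:target} started at $Z_0$ so that
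\[
\max_{t_k\le T}\|Z_k-\bar Z_{t_k}\|\le\gamma
\]
with probability at least $1-e^{-HN}$.
\end{theorem}

The temperature, the number of examples and the smoothness constants stay fixed as $\eta\to0$. The step size is therefore arbitrarily far below the stability limit of gradient descent. One unit of $t_k$ is of the order of the relaxation time $1/(\alpha\lambda)$ of MFLD. There is no conflict with \eqref{eq:known}, because here $\eta\asymp\alpha^{1/4}$.

\subsection{Application: long-time behavior of training}
\subsubsection{A phase transition with two training examples}
Take $d=1$, $n=2$, and
\begin{equation}\label{eq:two}
h(x,z_1)=\cos x,\quad y_1=-1,\qquad h(x,z_2)=\sin\big((2-s)x\big),\quad y_2=0 .
\end{equation}
Let $m(\mu)=\E_\mu[\sin(sX)]$, which is the prediction of the network at a test input. The problem is invariant under $x\mapsto-x$, so $m(\mu_*)=0$.

\begin{theorem}\label{thm:phase}
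For every sufficiently large $\lambda$ there are $c_1,c_2,\eta_0>0$ such that the following holds for all $\eta\le\eta_0$. Consider \eqref{eq:two} with $\lambda'=c_1\eta^4$ and $s=c_2\eta^2$, and start every neuron at $\pi/(6s)$. Let $\mu_k^\infty$ be the infinite-width iterates, and let $\mu_k^{(N)}$ be the law of $(X_k^1,\dots,X_k^N)$.
\begin{enumerate}[itemsep=0mm,leftmargin=6mm]
\item The infinite-width algorithm has stationary laws $\mu_+$ and $\mu_-$ with $\pm m(\mu_\pm)\ge\frac14$. For all $k$, we have $m(\mu_k^\infty)\ge\frac14$ and $\cL(\mu_k^\infty)-\cL(\mu_*)\ge\lambda/32$.
\item For every finite $N$, we have $\liminf_{k\to\infty}\TV(\mathrm{Law}(X_k^1),\mu_k^\infty)\ge\frac18$.
\item For finite $N\ge\eta^{-6}$ and all $k\le e^N$, we have $\TV(\mu_k^{(N)},\mu_\eta^{(N)})\ge0.4$.
\item For finite $N\ge\eta^{-6}$, each of the two events $\pm\avg{\sin(sX)}\ge\frac14$ has probability at least $0.45$ under $\mu_\eta^{(N)}$. For every probability measure $\mu$ on $\R$,
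\[
\KL\big(\mu_\eta^{(N)}\,\|\,\mu^{\otimes N}\big)\ge N/100 .
\]
\end{enumerate}
\end{theorem}

For the same problem, \eqref{eq:nitanda} bounds the relative entropy of the Gibbs measure by $1/(2\lambda)$. Item~4 shows that no choice of $\mu$ restores such a bound for the algorithm. Items~2 and~3 contrast in the same way with \citet{crw22} and with \citet{wang24,cnz24}. The theorem extends to any $\lambda>0$ if we add examples with $\omega=0$, since the proof only needs $n\lambda$ to be large.

\subsubsection{Arbitrary dynamics}
Every smooth vector field on a closed ball extends to a field $-y+b(y)$ with $b$ bounded and Lipschitz. Let $\psi_t$ be the flow of this field. We keep the neurons together by an attractive force, an idea also used by \citet{lp20} and \citet{mpv26}.

\begin{corollary}\label{cor:flow}
Fix $b$, a point $y_0\in\R^d$, $\lambda,\gamma>0$ and $T\ge2$. For all small $\eta$ there is a cosine problem, with the scalings of Theorem~\ref{thm:univ}, on which the infinite-width algorithm started at $Z_0=y_0$ satisfies
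\[
\|Z_{k+l}-\psi_{t_l}(\E Z_k)\|\le\gamma\qquad\text{for all }k\ge0\text{ and }t_l\le T .
\]
\end{corollary}
\begin{proof}
Choose $\kappa$ with $|b(y)-b(y')|\le\kappa\min(1,|y-y'|)$. Take $\sigma=0$ and $K(u)=-\kappa u/\max(1,|u|)$. Let $\bar Z'$ be an independent copy of $\bar Z$, and put $u=\bar Z-\bar Z'$. Since $K$ is odd,
\[
\frac{\rd}{\rd t}\mathrm{Var}\,\bar Z=\E\big[u\cdot\big(-u+b(\bar Z)-b(\bar Z')+K(u)\big)\big]\le-2\,\mathrm{Var}\,\bar Z,
\qquad\frac{\rd}{\rd t}\E\bar Z=-\E\bar Z+\E b(\bar Z).
\]
Apply Theorem~\ref{thm:univ} with accuracy $\gamma'\le1$ and $M=|y_0|+3\sup|b|+6$. Over a block of duration in $[1,2]$, the standard deviation of $Z_k$ is multiplied by at most $e^{-1}$ and increased by at most $\gamma'$. The same holds for $|\E Z_k|$, with increase at most $\sup|b|+\gamma'$. By induction, $\mathrm{Var}\,Z_k\le9\gamma'^2$ and $\|Z_k\|\le M$ for all $k$.

We can therefore restart the theorem at any $k$. The mean $y$ of the restarted target satisfies $|\dot y+y-b(y)|\le3\kappa\gamma'$. Gr\"onwall's inequality gives the claim for small $\gamma'$.
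\end{proof}

For example, take the planar field $(1-|y|^2)y+y^\perp$ on $\{|y|\le2\}$, with $|y_0|=1$. The neurons then circle the origin forever, so infinite-width training does not converge.

\subsection{Sharpness of the step size}
\begin{theorem}\label{thm:unique}
Under Assumptions~\ref{as:smooth} and~\ref{as:lsi}, the infinite-width algorithm has exactly one stationary law whenever
\[
\eta\le c\min(1,\alpha^{1/4}).
\]
Here $1/c$ is bounded by a polynomial in $d,L,R,\lambda,1/\lambda$ and does not depend on $n$, $\lambda'$ or $\alpha$.
\end{theorem}

The theorem applies to the problem in Theorem~\ref{thm:phase}. If we keep that problem and divide the step size by a constant depending only on $\lambda$, the stationary law becomes unique.

\section{Proof outline and key results}\label{sec:outline}
From now on we divide $F$ by $\lambda$ and write $\eta$ in place of $\lambda\eta$. With $\eps=1/(n\lambda)$ and $\delta^2=2\lambda'/\lambda$, the algorithm becomes
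\begin{equation}\label{eq:norm}
X_{k+1}=X_k-\eta\nabla V_{r_k}(X_k)+\sqrt{2\eta}\,\xi_k,\qquad V_r(x)=\eps\sum_jr_jh(x,z_j)+\frac{\delta^2}2|x|^2,
\end{equation}
where $r_k$ is the vector of residuals at step $k$. We put $\tau=\eta\delta^2$, so that $t_k=k\tau$. The three propositions below are proved in Appendix~\ref{app:proofs}.

The first concerns one neuron in a fixed periodic potential. For $p=(A,B_1,B_2)$, let
\[
U_p(x)=A\cos x+B_1\cos2x-B_2\sin2x,\qquad P_pf(x)=\E f\big(x-\eta U_p'(x)+\sqrt{2\eta}\,\xi\big).
\]
Let $\pi_p$ be the invariant law of $P_p$ on the circle. The mean velocity of the chain is $v(p)=-\pi_p(U_p')$.

\begin{proposition}\label{prop:cell}
There is $p_0>0$ such that the following holds for $|p|\le p_0$ and $\eta\le1$, with absolute constants.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item Let $f$ be $e^{ix}$ or $e^{2ix}$. The function $P_p^lf-\pi_p(f)$ and its derivatives in $(x,p)$ up to order two are $O(e^{-\eta l/2})$. The derivatives of $p\mapsto\pi_p(f)$ up to order two are $O(1)$.
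\item $\pi_p(e^{ix})=O(|p|)$ and $\pi_p(e^{2ix})=A^2/8+O(|A|^3+|B_1|+|B_2|+\eta)$.
\item $\displaystyle v(p)=\frac{\eta^2}{6}\,\frac{\av\big(U_p'(U_p'')^2\big)}{\av(e^{U_p})\,\av(e^{-U_p})}+O(\eta^3)=\frac{\eta^2}4A^2B_2\,(1+O(|p|))+O(\eta^3)$.
\end{enumerate}
\end{proposition}

We now choose a training set that controls $A$ and $B_2$. Fix $\sigma,\Gamma>0$ and a finite index set $\mathcal J$. For each $j\in\mathcal J$, fix a coordinate $a(j)\in\{1,\dots,d\}$, an affine function $\theta_j:\R^d\to\R$ and a number $\beta_j$. Set
\begin{equation}\label{eq:scale}
\delta=\frac{\sigma\eps^5\eta^2}{32\,\Gamma},\qquad Z=\sigma\delta x .
\end{equation}
The training set consists of:
\begin{itemize}[itemsep=0mm,leftmargin=7mm]
\item for each coordinate $a$, a \emph{carrier} example with neuron $\cos x_a$ and label $-1$;
\item for each $j\in\mathcal J$, a \emph{sideband} example with neuron $\cos(2x_{a(j)}+\theta_j(Z))$ and label $\eps^2\beta_j/8$;
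\item any number of examples with $\omega=0$, which exert no force and serve only to make $\eps$ small.
\end{itemize}
This is a cosine problem once $\eps$ and $\eta$ are small. The carrier creates a second harmonic in the density of the neurons, by (ii). Through this harmonic, sideband $j$ measures $\avg{\cos\theta_j(Z)}$. Its residual then moves the neurons, by (iii). The resulting drift is
\begin{equation}\label{eq:drift}
\cB(Z)^i=\Gamma\sum_{j\in\mathcal J}e_{a(j)}\sin\theta_j(Z^i)\,\big(\avg{\cos\theta_j(Z)}-\beta_j\big),
\end{equation}
where $e_a$ is the $a$-th basis vector. Let $W^i$ be independent Brownian motions with $W^i_{t_{k+1}}-W^i_{t_k}=\sqrt\tau\,\xi_k^i$.

\begin{proposition}\label{prop:slow}
Fix $T>0$. There are $C,c,\eps_0>0$, independent of $\eps,\eta,N$, with the following property. Let $\eps\le\eps_0$, $\eta\le\eta_0(\eps)$ and $\eta^{-11/2}\le N\le\infty$. Start from any $Z_0$ with $\|Z_0\|<\infty$, and define $\cR_k$ by
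\begin{equation}\label{eq:slow}
Z_k=Z_0+\tau\sum_{l<k}\big(-Z_l+\cB(Z_l)\big)+\sqrt2\,\sigma W_{t_k}+\cR_k .
\end{equation}
Put $\Lambda=1+\max_{t_k\le T}\|Z_k\|$. Then $\max_{t_k\le T}\|\cR_k\|\le C\sqrt\eps\,\Lambda$ with probability at least $1-e^{-cN/\eps}$.
\end{proposition}

Summation by parts in \eqref{eq:slow} gives
\begin{equation}\label{eq:apriori}
\|Z_k\|\le e^{-t_k}\|Z_0\|+\sup|\cB|+3\sigma\max_{l\le k}\|W_{t_l}\|+2\max_{l\le k}\|\cR_l\|,
\end{equation}
where $\sup|\cB|$ bounds the drift of one particle. For small $\eps$, on the event of the proposition, it follows that
\begin{equation}\label{eq:Lambda}
\Lambda\le2\Big(1+\|Z_0\|+\sup|\cB|+3\sigma\sup_{t\le T}\|W_t\|\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Two sidebands with phases $\nu\cdot Z$ and $\nu\cdot Z+\pi/2$, both with $\beta=0$, contribute the pair force $\Gamma e_a\sin(\nu\cdot(Z^i-Z^l))$ to \eqref{eq:drift}. Replacing $\nu$ by $-\nu$ changes its sign. Two sidebands with phases $\theta,-\theta$ and with $\beta=-u/\Gamma,0$ contribute the external force $u\,e_a\sin\theta(Z^i)$. Examples may be repeated. Hence \eqref{eq:drift} realizes any trigonometric polynomial $\tilde b$, together with any odd trigonometric polynomial $\tilde K$ whose sine coefficients lie in $\Gamma\mathbb Z^d$.

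Fix $\gamma'\in(0,1)$. Multiply $b$ and $K$ by an even cutoff, periodize, take Fej\'er means, and round the coefficients using a small $\Gamma$. This gives $\tilde b$ and $\tilde K$ within $\gamma'$ of $b$ and $K$ on the ball of radius $1/\gamma'$. Their supremum norms exceed those of $b$ and $K$ by at most one. Apply Proposition~\ref{prop:slow} with these functions and with noise level $\sigma+\gamma'$.

By Lemma~\ref{lem:conc}, outside an event of probability $e^{-2HN}$, we have $\sup_{t\le T}\|W_t\|\le C'$, and $W$ oscillates by at most $\tau^{1/4}$ in $\|\cdot\|$ during each step. Here $C'$ denotes constants independent of $\gamma'$. Then \eqref{eq:Lambda} gives $\Lambda\le C'$. By Chebyshev's inequality, replacing $(\tilde b,\tilde K)$ by $(b,K)$ changes the drift in \eqref{eq:slow} by at most $C'\gamma'$ in $\|\cdot\|$.

The drift of \eqref{eq:target} is Lipschitz for $\|\cdot\|$, uniformly in $N$. Gr\"onwall's inequality gives
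\[
\max_{t_k\le T}\|Z_k-\bar Z_{t_k}\|\le C'(\gamma'+\tau^{1/4})+C\sqrt\eps .
\]
Choose $\gamma'$ small, then $n$ large, then $\eta$ small. The stated scalings are \eqref{eq:scale}.
\end{proof}

For \eqref{eq:two}, the drift \eqref{eq:drift} is $\Gamma\cos Z\,\avg{\sin Z}$, which is a ferromagnetic interaction. We deduce Theorem~\ref{thm:phase} from this in Appendix~\ref{app:phase}.

For uniqueness, freeze the residuals in \eqref{eq:norm}. Let $\mu^r$ be the invariant law of the resulting Markov chain, and let $\pi^r\propto e^{-V_r}$. Define
\[
E_j(r)=\int h(\cdot,z_j)\,\rd(\mu^r-\pi^r),\qquad (u,u')_n=\frac1n\sum_ju_ju_j',\qquad|u|_n=(u,u)_n^{1/2}.
\]
A bound on the size of the bias $E$ would not give uniqueness. We need its Lipschitz constant.

\begin{proposition}\label{prop:resp}
Under Assumption~\ref{as:smooth}, there is $Q$, polynomial in $d,R,1/\lambda$, with the following property. Let $r,r'\in[-R,R]^n$, and suppose that $\pi^r$ and $\pi^{r'}$ satisfy the LSI with a constant $\alpha\le1$. If $\vartheta:=\eta+\eta^2/\sqrt\alpha\le1/Q$, then
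\[
|E(r)-E(r')|_n\le Q\vartheta\,|r-r'|_n .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The data term in \eqref{eq:norm} has a bounded gradient, and $\tau<1$. Hence $\Phi$ preserves $\mathcal K=\{\mu:\E_\mu|X|^4\le C_4\}$ for all large $C_4$. This set is convex and weakly compact, and $\Phi$ is weakly continuous. Schauder's theorem gives a fixed point.

Let two fixed points have residuals $r,r'$ and vectors of predictions $u,u'$. The fixed points are then $\mu^r$ and $\mu^{r'}$, and their proximal Gibbs distributions are $\pi^r$ and $\pi^{r'}$. Convexity and smoothness of the loss give $|r-r'|_n^2\le L(r-r',u-u')_n$. Moreover,
\[
(r-r',u-u')_n=\big(r-r',E(r)-E(r')\big)_n-\lambda\big(\KL(\pi^r\|\pi^{r'})+\KL(\pi^{r'}\|\pi^r)\big).
\]
Proposition~\ref{prop:resp}, with $\min(1,\alpha)$ in place of $\alpha$, yields $|r-r'|_n^2\le LQ\vartheta|r-r'|_n^2$. For small $c$ we have $\vartheta\le1/Q$ and $LQ\vartheta<1$. Thus $r=r'$, and the fixed points coincide.
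\end{proof}

\section*{Conclusion and Discussion}
The LSI constant can be removed from the particle approximation of the Gibbs measure, but no step-size rule based on smoothness and temperature alone carries that result over to noisy gradient descent. At step sizes of order $\alpha^{1/4}$, the algorithm can behave like a general non-convex particle system. Below that order, its infinite-width equilibrium is unique.

Our results have two main limitations. First, the examples use a periodic activation and inputs tuned to the step size, and $\alpha$ is small because the weight decay is small. We do not claim that typical data behave this way, and we do not construct examples with fixed weight decay as $\lambda\to0$. Second, Theorem~\ref{thm:unique} gives uniqueness only. We have not proved global convergence or uniform-in-time propagation of chaos throughout the range $\eta\le c\alpha^{1/4}$.

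\appendix
\part*{\Large Appendix}
\section{Omitted Proofs}\label{app:proofs}

\subsection{One neuron in a periodic potential}
\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Write $U=U_p$ and $g=U'$.

(i) For periodic $f$ with Fourier coefficients $\hat f(q)$, let
\[
[f]=\sum_qq^2|\hat f(q)|,\qquad|f|_*=\sum_q(1+|q|)^2|\hat f(q)| .
\]
The norm $|\cdot|_*$ is submultiplicative, and $[e^{iqx}f]\le q^2|f|_*$ for $q\ne0$. We have
\[
P_pe^{iqx}=e^{-\eta q^2}e^{iqx}\exp(-i\eta qg(x)),
\]
and this formula also defines $P_p$ for complex $p$. On a complex neighborhood of $0$ where $|g|_*\le\frac12$, we obtain for $q\ne0$
\[
[P_pe^{iqx}]\le q^2e^{-\eta q^2+\eta|q|/2}\le q^2e^{-\eta/2},\qquad|\av(P_pe^{iqx})|\le e^{-\eta q^2}(e^{\eta|q|/2}-1)\le\eta|q| .
\]
Hence $[P_p^lf]\le e^{-\eta l/2}[f]$, and the increments of $\av(P_p^lf)$ are at most $\eta e^{-\eta l/2}[f]$. So $P_p^lf$ converges in $C^2$ to a constant, with error $O(e^{-\eta l/2})$. For real $p$ this constant is $\pi_p(f)$. All these quantities are holomorphic in $p$, and Cauchy's estimates give (i) on a smaller neighborhood.

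(ii) If $\phi$ has bounded derivatives of orders $1$ to $8$, Taylor's formula gives
\[
(P_p-I)\phi=\eta L_1\phi+\eta^2L_2\phi+\eta^3L_3\phi+O(\eta^4),\qquad L_m=\frac1{m!}\sum_{l=0}^m\binom ml(-g)^l\partial^{2m-l}.
\]
Let $\pi^0\propto e^{-U}$ on the circle. For smooth periodic $f$, solve $L_1\phi=f-\pi^0(f)$ with $\phi$ periodic, and integrate the expansion against $\pi_p$. This gives
\begin{equation}\label{eq:tt}
\pi_p(f)=\pi^0(f)+O(\eta).
\end{equation}
Expanding $e^{-U}$ now gives the formula for $\pi_p(e^{2ix})$. The bound on $\pi_p(e^{ix})$ follows from (i), because $\pi_p$ is uniform at $p=0$.

(iii) Let $D=\partial+g$. If $\phi'=e^Uu$, then $\partial^{l+1}\phi=e^UD^lu$, and therefore
\[
e^{-U}L_1\phi=u',\qquad e^{-U}L_2\phi=\tfrac12(\partial D^2-g\partial D)u,\qquad e^{-U}L_3\phi=\tfrac16(\partial D^4-2g\partial D^3+g^2\partial D^2)u .
\]
Let $\phi_0$ and $\phi_1$ correspond to $u_0=1$ and $u_1=-\frac12g'-\frac14g^2$. Then $L_1\phi_0=0$ and
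\[
L_2\phi_0=\tfrac12e^U(g''+gg')=-L_1\phi_1 .
\]
For $\phi=\phi_0+\eta\phi_1$, it follows that
\begin{equation}\label{eq:third}
(P_p-I)\phi=\eta^3(L_3\phi_0+L_2\phi_1)+O(\eta^4).
\end{equation}
Integration by parts gives
\[
\av(e^{-U}L_3\phi_0)=\tfrac13\av\big(g'\,(g'+g^2)'\big)=\tfrac23\av(gg'^2),\qquad
\av(e^{-U}L_2\phi_1)=\tfrac12\av(g'Du_1)=-\tfrac12\av(gg'^2).
\]
The function $\phi$ is $\av(\phi')x$ plus a periodic function, and $\av(\phi')=\av(e^U)+O(\eta)$. So the left side of \eqref{eq:third} has $\pi_p$-mean $\eta\,\av(\phi')\,v(p)$. Applying \eqref{eq:tt} to the right side proves the first formula. The second follows from $\av(gg'^2)=\frac32A^2B_2$.
\end{proof}

\subsection{The slow dynamics of the network}
\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Constants are independent of $\eps$, $\eta$, $N$ and $Z_0$. We assume $\eta\le\eps^6$ and consider only steps with $t_k\le T$. We write $\E_k$ for expectation given the first $k$ steps. If $N=\infty$, the martingale terms in Steps 2 and 3 vanish.

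\emph{Step 1: freezing the slow variable.} Discard the examples with $\omega=0$. Regard each remaining neuron as a function $h_j(x_a,Z)$ of one angle $x_a$ and of $Z$. The residual vectors lie in the cube with sides $[-2,2]$. Write $r_a$ for the residual of carrier $a$. The data term of $V_r$ is $\sum_aU_{p_a(Z,r)}(x_a)$, where $p_a(Z,r)$ has the components
\[
A=\eps r_a,\qquad B_1+iB_2=\eps\sum_{j\in\mathcal J:\,a(j)=a}r_je^{i\theta_j(Z)} .
\]
The function $p_a$ and its derivatives in $(Z,r)$ are $O(\eps)$. Thus \eqref{eq:norm} reads
\begin{equation}\label{eq:step}
X_{k+1,a}=X_{k,a}-\eta U'_{p_a(Z_k,r_k)}(X_{k,a})-\frac{\eta\delta}\sigma Z_{k,a}+O(\eta\delta\eps)+\sqrt{2\eta}\,\xi_{k,a}.
\end{equation}
Let $\mathsf P_r$ act on a function $f(x_a,Z)$ by applying $P_{p_a(Z,r)}$ in the first variable. If the first and second derivatives of $f$ are bounded by $c_f$, then
\begin{equation}\label{eq:freeze}
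\big|\E_kf(X_{k+1,a},Z_{k+1})-\mathsf P_rf(X_{k,a},Z_k)\big|\le Cc_f\,\eta\big(\eps|r-r_k|+\delta(1+|Z_k|)\big).
\end{equation}
Indeed, the deterministic displacements in the two expressions differ by at most $C\eta(\eps|r-r_k|+\delta(1+|Z_k|))$. The noise $\sigma\delta\sqrt{2\eta}\,\xi_k$ in $Z$ contributes $O(c_f\eta\delta)$, because it is centered and $\nabla_Zf$ is Lipschitz.

\emph{Step 2: equilibrium residuals.} Let $\bar h_j(Z,r)=\pi_{p_a(Z,r)}(h_j(\cdot,Z))$. By Proposition~\ref{prop:cell}(i), its derivative in $r$ is $O(\eps)$. By the contraction principle, the equation
\[
\bar r_k=\avg{\bar h(Z_k,\bar r_k)}-y
\]
has a unique solution in the cube, where $y$ is the vector of labels. Proposition~\ref{prop:cell}(ii) gives $\bar r_{k,a}=1+O(\eps)$ for carriers. For sidebands it gives
\[
\bar r_{k,j}=\frac{\eps^2}8\big(\avg{\cos\theta_j(Z_k)}-\beta_j\big)+O\Big(\eps^3+\eps\max_{j'\in\mathcal J}|\bar r_{k,j'}|\Big).
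\]
The maximum is therefore $O(\eps^2)$, and the error is $O(\eps^3)$. Proposition~\ref{prop:cell}(iii) and \eqref{eq:scale} now give
\begin{equation}\label{eq:vel}
\frac\sigma\delta\,v\big(p_a(Z_k,\bar r_k)\big)=\cB(Z_k)_a+O(\eps).
\end{equation}

Apply \eqref{eq:freeze} to $\bar h(\cdot,\bar r_k)$, which does not depend on $x_a$, with $r=r_k$. The contraction property yields
\[
|\bar r_{k+1}-\bar r_k|\le C\eta\delta\Lambda+C|m_k| .
\]
Here $m_k$ is a martingale difference that is $C\sqrt{\tau/N}$-Lipschitz in $\xi_k\in\R^{Nd}$. Apply Lemma~\ref{lem:conc} to $\sum_k\pm m_{k,j}$ for each deterministic choice of signs. There are at most $2^{T/\tau+1}\le e^N$ choices, since $\tau\asymp\eta^5$ for fixed $\eps$. Outside an event of probability $e^{-cN/\eps}$, we get $\sum_k|m_k|\le C/\delta$, and hence
\begin{equation}\label{eq:tv}
\sum_k|\bar r_{k+1}-\bar r_k|\le C\Lambda/\delta .
\end{equation}

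\emph{Step 3: the true residuals.} Fix an example $j$ and a point $r$ in a $\delta$-net of the cube. Put $f_l=\mathsf P_r^lh_j-\bar h_j(\cdot,r)$. Then $\mathsf P_rf_l=f_{l+1}$, and $f_l$ and its first two derivatives are $O(e^{-\eta l/2})$. Write $\avg f_l$ for the particle average of $f$ at step $l$. Telescoping $\avg{f_{k-l}}_l$ over $l$ and using \eqref{eq:freeze} gives
\[
|\avg{f_0}_k|\le Ce^{-\eta k/2}+C\eta\sum_{l<k}e^{-\eta(k-l)/2}\big(\eps|r-r_l|+\delta\Lambda\big)+|M_{k,r,j}|,
\]
where
\[
M_{k,r,j}=\sum_{l<k}\big(\avg{f_{k-l-1}}_{l+1}-\E_l\avg{f_{k-l-1}}_{l+1}\big).
\]
This holds for all net points at once. Choose one within $\delta$ of $\bar r_k$, so that $\avg{f_0}_k=r_{k,j}-\bar r_{k,j}+O(\delta)$. We obtain
\begin{align}
|r_k-\bar r_k|\le{}&Ce^{-\eta k/2}+C\delta\Lambda+C\max_{r,j}|M_{k,r,j}|\notag\\
&+C\eps\eta\sum_{l<k}e^{-\eta(k-l)/2}\big(|r_l-\bar r_l|+|\bar r_l-\bar r_k|\big).\label{eq:slave}
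\end{align}

Choose deterministically a sign, a net point and an example for each $k$. The corresponding sum $\eta\sum_k\pm M_{k,r,j}$ is a martingale whose $l$-th increment is $C\sqrt{\eta/N}$-Lipschitz in $\xi_l$. The squares of these constants add up to at most $C/(\delta^2N)$. By Lemma~\ref{lem:conc}, the sum exceeds $1/(\delta\sqrt\eps)$ with probability at most $2e^{-cN/\eps}$. The logarithm of the number of choices is at most $C\tau^{-1}\log(1/\delta)\le N$. Thus
\[
\eta\sum_k\max_{r,j}|M_{k,r,j}|\le\frac1{\delta\sqrt\eps}
\]
outside an event of probability $e^{-cN/\eps}$, with a smaller $c$.

Let $S=\eta\sum_k|r_k-\bar r_k|$. We sum \eqref{eq:slave} over $k$, using that $\eta^2\sum_{l\le m<k}e^{-\eta(k-l)/2}\le C$ for each fixed $m$. This gives
\[
S\le C\eps S+C\eps\sum_m|\bar r_{m+1}-\bar r_m|+\frac{C\Lambda}{\delta\sqrt\eps}.
\]
By \eqref{eq:tv}, for small $\eps$,
\begin{equation}\label{eq:S}
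S\le\frac{C\Lambda}{\delta\sqrt\eps}.
\end{equation}

\emph{Step 4: the corrector.} Let $\chi_p=-\eta\sum_{l\ge0}(P_p^lU_p'-\pi_p(U_p'))$. It satisfies
\[
(P_p-I)\chi_p=\eta\big(U_p'+v(p)\big).
\]
By Proposition~\ref{prop:cell}(i), the function $\chi_a(x_a,Z,r)=\chi_{p_a(Z,r)}(x_a)$ and its first two derivatives are $O(\eps)$. Put
\[
Y_{k,a}=Z_{k,a}+\sigma\delta\,\chi_a(X_{k,a},Z_k,\bar r_k).
\]
We use \eqref{eq:step} for the first term and \eqref{eq:freeze} with $r=\bar r_k$ for the second. The two terms containing $U'$ cancel up to $O(\eps\eta\delta|r_k-\bar r_k|)$. With \eqref{eq:vel}, we get
\begin{align*}
Y_{k+1}-Y_k={}&\tau\big(-Z_k+\cB(Z_k)\big)+\sqrt{2\tau}\,\sigma\xi_k+\zeta_k\\
&+\eps\,O\big(\tau(1+|Z_k|)+\eta\delta|r_k-\bar r_k|+\delta|\bar r_{k+1}-\bar r_k|\big).
\end{align*}
Here $\zeta_{k,a}$ is $\sigma\delta\chi_a(X_{k+1,a},Z_{k+1},\bar r_k)$ minus its conditional mean. The vector $\zeta_k\in\R^{Nd}$ is $C\eps\sqrt\tau$-Lipschitz in $\xi_k$. Lemma~\ref{lem:conc} and a union bound give $\max_k\|\sum_{l<k}\zeta_l\|\le\sqrt\eps$ outside an event of probability $e^{-cN/\eps}$. For $N=\infty$, the same bound follows from orthogonality of the increments.

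By \eqref{eq:tv} and \eqref{eq:S}, the remaining errors add up to at most $C\sqrt\eps\,\Lambda$ in $\|\cdot\|$. Since $|Y_k-Z_k|\le C\eps\delta$, this proves the proposition.
\end{proof}

\subsection{The phase transition}\label{app:phase}
\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Use the construction of Section~\ref{sec:outline} with $d=1$ and one sideband, where
\[
\theta(Z)=\frac\pi2-Z,\qquad\beta=0,\qquad\Gamma=\frac{2\pi}{3\sqrt3}=1.209\ldots
\]
With $s=\sigma\delta$, the sideband neuron is $-\sin((2-s)x)$. Its sign is irrelevant because its label is zero. So this is the problem \eqref{eq:two}, with $\eps=1/(2\lambda)$. Without noise and remainder, \eqref{eq:slow} is the Euler scheme for
\begin{equation}\label{eq:ode}
\dot Z=-Z+\Gamma\cos Z\,\avg{\sin Z}.
\end{equation}
The right side is Lipschitz for $\|\cdot\|$. We first choose several absolute constants, then $\sigma\le1$ small, then $\eps$ small, and then $\eta$ small. The construction does not involve $T$, so we may use Proposition~\ref{prop:slow} with several horizons.

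\emph{Step 1: two traps.} The constant configuration $\pi/6$ is an equilibrium of \eqref{eq:ode}. Put $D=Z-\pi/6$ and $u=\|D\|$. Then
\[
\frac12\frac{\rd}{\rd t}u^2=-u^2+\frac\Gamma2\avg{D(\cos Z-\cos\tfrac\pi6)}+\Gamma\avg{\sin Z-\tfrac12}\avg{D\cos Z}.
\]
Suppose $u\le1$, and let $D_0=D\mathbf 1_{\{|D|\le\sqrt u\}}$ and $u_0=\|D_0\|$. The first average is at most $(-\frac12+\sqrt u)u_0^2+(u^2-u_0^2)$. Each of the last two equals $\frac{\sqrt3}2\avg{D_0}+O(u^{3/2})$. Hence
\[
\frac12\frac{\rd}{\rd t}u^2\le-\Big(1-\frac\Gamma2\Big)u^2+O(u^{5/2})\le-\frac13u^2\qquad\text{for }u\le\varrho,
\]
with an absolute constant $\varrho\le\frac18$. Let $\cT_\pm=\{\|Z\mp\pi/6\|\le\varrho\}$.

Start the algorithm in $\cT_+$. By \eqref{eq:Lambda} and Gr\"onwall's inequality, there is an absolute $\gamma_0>0$ with the following property. On the event of Proposition~\ref{prop:slow} with $T=7$, if $\sigma\sup_{t\le7}\|W_t\|\le\gamma_0$, then the algorithm stays within $\varrho/8$ of the solution of \eqref{eq:ode}. Since $e^{-1}+\frac18<\frac12$, we obtain
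\begin{equation}\label{eq:trap}
\|Z_k-\pi/6\|\le2\varrho\quad(t_k\le7),\qquad\|Z_k-\pi/6\|\le\varrho/2\quad(3\le t_k\le7).
\end{equation}
By Lemma~\ref{lem:conc}, \eqref{eq:trap} fails with probability at most $e^{-c_0N/\sigma^2}$, where $c_0>0$ is absolute. We take $\sigma^2\le c_0/2$. The first bound in \eqref{eq:trap} implies $\avg{\sin Z_k}\ge\frac14$.

\emph{Step 2: items 1--3.} For $N=\infty$, iterating \eqref{eq:trap} gives $m(\mu_k^\infty)\ge\frac14$ for all $k$. Thus $\TV(\mu_k^\infty,\mu_*)\ge\frac18$. The bound on the objective follows from Pinsker's inequality and from $\cL(\mu)-\cL(\mu_*)\ge\lambda\KL(\mu\|\mu_*)$ \citep{nit22,chi22}.

Let $\mathcal K$ be the invariant set from the proof of Theorem~\ref{thm:unique}, taken large enough to contain the initial law. It is compact in the bounded-Lipschitz norm. On it, $u(\mu)^2=\E_\mu|sX-\pi/6|^2$ is affine and continuous. Apply Lemma~\ref{lem:horn} to
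\[
S_0=\mathcal K\cap\{u\le\varrho/2\},\qquad S_1=\mathcal K\cap\{u<\varrho\},\qquad S_2=\mathcal K,
\]
with $k_0=\lceil3/\tau\rceil$. Its hypothesis holds by \eqref{eq:trap}. This gives $\mu_+\in S_0$, and $\mu_-$ is its reflection.

For finite $N$, the law $\mu_\eta^{(N)}$ is unique, so it is invariant under reflection. Therefore $\E\sin(sX_k^1)\to0$, which proves item~2. Also, $\mu_\eta^{(N)}(\avg{\sin Z}\ge\frac14)\le\frac12$. Iterating \eqref{eq:trap} shows that the same event has probability at least $1-e^{-N}$ at every step $k\le e^N$. This proves item~3.

\emph{Step 3: the stationary law is mostly on a bounded set.} On the event of Proposition~\ref{prop:slow}, the bounds \eqref{eq:apriori} and \eqref{eq:Lambda} give
\[
\|Z_{k_0}\|\le\tfrac12\|Z_0\|+C_0\Big(1+\sup_{t\le7}\|W_t\|\Big)
\]
with an absolute constant $C_0$. Off that event the same bound holds with an extra term $C_0/\delta$, because the data term moves $Z$ by $O(\tau/\delta)$ per step. Since $e^{-cN/\eps}\le\delta$, taking expectations in stationarity bounds $\E\|Z\|$ by an absolute constant. Hence $\mu_\eta^{(N)}(\|Z\|\le M)\ge0.95$ for an absolute $M$.

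\emph{Step 4: a small push leads into a trap.} Consider \eqref{eq:ode} with $\|Z_0\|\le M$. For $|z|\ge0.85$ we have $\Gamma|\cos z|\le0.95|z|$. So every particle satisfies $|Z_t|\le\max(0.85,e^{-t/20}|Z_0|)$, and
\[
\avg{Z_t^2\mathbf 1_{\{|Z_t|>0.85\}}}\le e^{-t/10}M^2 .
\]
Since $\Gamma\sin0.85\le0.91$, two particles in $[-0.85,0.85]$ approach each other at rate at least $0.09$. Writing the variance of the configuration as an average over pairs, we get
\[
\frac{\rd}{\rd t}\mathrm{Var}\le-0.18\,\mathrm{Var}+CM^2e^{-t/10}.
\]
Thus at a large time $T_0$, uniformly in $Z_0$ and $N$, the configuration is as close as we wish to a constant $y\in[-1,1]$. By symmetry assume $y\ge0$.

Fix a small absolute $a>0$ with $a^2\le c_0$. Add to every particle the forcing $\dot w=a\mathbf 1_{[T_0,T_0+1]}$. Constant configurations then obey
\[
\dot y=-y+\frac\Gamma2\sin2y+\dot w .
\]
The push brings $y$ into $[a/2,1]$. The only positive zero of the unforced field is $\pi/6$, and it attracts this interval. So after a further absolute time $T_2$, we have $|y-\pi/6|\le\varrho/4$. Choose $T_0$ large in terms of $T_2$. Then the forced solution from $Z_0$ is within $\varrho/2$ of $\pm\pi/6$ at time $T_1=T_0+1+T_2$.

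Let $k_1=\lfloor T_1/\tau\rfloor$. By Gr\"onwall's inequality there is an absolute $\gamma_1>0$ such that, on the event of Proposition~\ref{prop:slow},
\[
\sup_{t\le T_1}\|\sqrt2\,\sigma W_t-w(t)\|\le\gamma_1\quad\Longrightarrow\quad Z_{k_1}\in\cT_+\cup\cT_- .
\]
For small $\sigma$, the tube of radius $\gamma_1$ around zero has probability at least $\frac12$. Lemma~\ref{lem:cm} then shows that, from any $\|Z_0\|\le M$,
\[
\mathbb P(Z_{k_1}\in\cT_+\cup\cT_-)\ge\tfrac12e^{-a^2N/(4\sigma^2)}-e^{-cN/\eps}\ge\tfrac14e^{-c_0N/(4\sigma^2)}.
\]

\emph{Step 5: item 4.} Split the $k_1$ steps into blocks of duration in $[3,7]$. By \eqref{eq:trap}, a chain started in $\cT_+\cup\cT_-$ is outside this set at step $k_1$ with probability at most $T_1e^{-c_0N/\sigma^2}$. In stationarity, the flows into and out of a set are equal. Hence
\[
\mu_\eta^{(N)}\big(\{\|Z\|\le M\}\setminus(\cT_+\cup\cT_-)\big)\le4T_1e^{-3c_0N/(4\sigma^2)}\le0.05 .
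\]
By Step 3 and symmetry, each trap has probability at least $0.45$.

Finally, let $\mu$ be any probability measure. By Hoeffding's inequality, one of the two events $\pm\avg{\sin Z}\ge\frac14$ has $\mu^{\otimes N}$-probability at most $e^{-N/32}$. The data processing inequality gives
\[
\KL\big(\mu_\eta^{(N)}\|\mu^{\otimes N}\big)\ge0.45\,N/32-\log2\ge N/100 .\qedhere
\]
\end{proof}

\subsection{Dependence of the bias on the residuals}
\begin{proof}[Proof of Proposition~\ref{prop:resp}]
The letter $Q$ denotes bounds polynomial in $d,R,1/\lambda$, which may change from line to line. Write $V=V_r$, $g=\nabla V$ and $G=(1+|g|^2)^{1/2}$. The derivatives of $V$ of orders $2$ to $6$ are bounded by $Q$. In this proof a prime marks an object associated with $r'$, and $D=|r-r'|_n$. The function $V-V'$ and its derivatives up to order six are bounded by $QD$.

\emph{Step 1: moving coordinates.} One step of the chain is the map $\mathsf T=\mathrm{id}-\eta g$ followed by the heat flow for time $\eta$. For $t\in[0,\eta]$, define
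\[
\Xi_t(x)=x+\frac\eta4g(x)-(\eta-t)\,g\Big(x+\Big(\frac\eta4-\frac t2\Big)g(x)\Big)-\frac{t(\eta-t)}2\nabla\Delta V(x).
\]
Then $\Xi_0=\mathsf T\circ\Xi_\eta$ exactly. The Jacobian $J=\nabla\Xi_t$ is within $Q\eta$ of $I$, so $\Xi_t$ is a diffeomorphism. Let $q\propto e^{-V-\eta\Delta V/4}$ be a probability density, and set
\[
S=J^{-1}J^{-\top},\qquad w=J^{-1}\big(J^{-\top}\nabla\log(\det J/q)-\partial_t\Xi_t\big).
\]
For $\phi(t,x)=\varphi(t,\Xi_t(x))$, the chain rule gives
\begin{equation}\label{eq:cov}
(\partial_t\varphi+\Delta\varphi)\circ\Xi_t=\partial_t\phi+q^{-1}\nabla\cdot(qS\nabla\phi)+w\cdot\nabla\phi .
\end{equation}
To first order in $(t,\eta)$, we have $J=I+(t-\frac{3\eta}4)\nabla^2V$. Both $J^{-\top}\nabla\log(\det J/q)$ and $\partial_t\Xi_t$ equal
\[
g-\Big(t-\frac{3\eta}4\Big)\nabla^2V\,g+\Big(t-\frac\eta2\Big)\nabla\Delta V+O(Q\eta^2G^2).
\]
Both also equal $g+O(Q\eta G)$. With $G_\eta=\min(G,1/\eta)$, we conclude that
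\begin{equation}\label{eq:coef}
|S-I|\le Q\eta,\qquad|w|\le Q\eta^2GG_\eta .
\end{equation}
The Taylor remainders above consist of bounded derivatives of $V$, evaluated at points $x+O(\eta)g(x)$, multiplied by at most two factors $g$ (one factor for the cruder bound). Differentiate them along the segment from $V$ to $V'$. This either replaces one factor by $O(QD)$ or moves an evaluation point by $O(Q\eta D)$. The cancellation holds at every point of the segment, so
\begin{equation}\label{eq:coef2}
|S-S'|+|\Xi_t-\Xi_t'|\le Q\eta D,\qquad|w-w'|\le QD\eta^2GG_\eta .
\end{equation}

\emph{Step 2: a weighted inequality.} Expand $\int\nabla\cdot(q\phi^2g)=0$ and use the Cauchy--Schwarz inequality. This gives
\[
\int qG^2\phi^2\le Q\int q\,(|\nabla\phi|^2+\phi^2),
\]
first for compactly supported $\phi$ and then on $H^1(q)$. Take $\phi=G_\eta f$. We have $|\nabla G_\eta|\le Q$, and $QG_\eta^2\le\frac12G^2G_\eta^2+2Q^2$. Therefore
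\begin{equation}\label{eq:weight}
\eta^2\|GG_\eta f\|_{L^2(q)}\le Q\big(\eta\|\nabla f\|_{L^2(q)}+\eta^2\|f\|_{L^2(q)}\big).
\end{equation}

\emph{Step 3: a time-periodic equation.} Consider real functions $f(t,x)$ that are $\eta$-periodic in $t$. For the rest of the proof, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\eta^{-1}\rd t\otimes q)$. Let $\mathcal X$ be the space of $f\in L^2$ for which
\[
[f]^2=\|\nabla f\|^2+\big\||\partial_t|^{1/2}f\big\|^2
\]
is finite, and put $\bar f=(f,1)$. By Lemma~\ref{lem:hs}, $q$ satisfies the Poincar\'e inequality with constant $\alpha/2$. Together with Fourier series in $t$, this gives
\begin{equation}\label{eq:poinc}
\|f-\bar f\|\le2\alpha^{-1/2}[f].
\end{equation}
Define the bounded bilinear form
\[
\mathfrak a(f,\phi)=(\partial_tf,\phi)+(S\nabla f-fw,\nabla\phi)
\]
on $\mathcal X$, where the first term is defined by Fourier series. Let $\mathsf H=\partial_t|\partial_t|^{-1}$, set to zero on time-independent functions. This operator is an antisymmetric contraction that commutes with $\nabla$, and $(\partial_tf,\mathsf Hf)=\||\partial_t|^{1/2}f\|^2$. If $\bar f=0$, then \eqref{eq:coef}, \eqref{eq:weight} and \eqref{eq:poinc} give
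\[
\mathfrak a(f,f+\mathsf Hf)=[f]^2+\big((S-I)\nabla f-fw,\nabla(f+\mathsf Hf)\big)\ge(1-Q\vartheta)[f]^2\ge\tfrac12[f]^2 .
\]
We also have $|\mathfrak a(1,\phi)|\le Q\eta^2[\phi]$. Hence every $u\in\mathcal X$ satisfies
\begin{equation}\label{eq:stab}
[u]\le4\sup_{[\phi]\le1}\mathfrak a(u,\phi)+Q\eta^2|\bar u| .
\end{equation}
The operator $I+\mathsf H$ is invertible on the functions of mean zero, and $\mathfrak a(\cdot,1)=0$. By the Lax--Milgram theorem, there is $f\in\mathcal X$ with $\bar f=1$ and $\mathfrak a(f,\cdot)=0$. By \eqref{eq:stab} and \eqref{eq:poinc},
\begin{equation}\label{eq:f}
[f]\le Q\eta^2,\qquad\|f-1\|\le Q\vartheta .
\end{equation}

\emph{Step 4: identifying the invariant law.} The equation for $f$ shows that $\partial_tf$ is square integrable with values in the dual of $H^1(q)$. So $t\mapsto f_t$ is continuous and periodic in $L^2(q)$, and $\int qf_t=1$ for all $t$. Put $\rho_t=(\Xi_t)_\#(f_tq)$. Testing the equation against solutions $\varphi$ of the backward heat equation and using \eqref{eq:cov}, we find that $\rho_t$ is the heat flow of $\rho_0$. Since $f_0=f_\eta$, we also have $\rho_0=\mathsf T_\#\rho_\eta$.

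Thus $\rho_\eta$ is a finite signed invariant measure of mass one. The transition density is positive, so such a measure is unique, and $\rho_\eta=\mu^r$. Let $h=h(\cdot,z_j)$ and $\tilde h(t,\cdot)=(e^{(\eta-t)\Delta}h)\circ\Xi_t$. Then $\int h\,\rd\mu^r=(f,\tilde h)$, and
\begin{equation}\label{eq:E}
E_j(r)=(f-1,\tilde h)+(1,\tilde h-h)+\int h\,\Big(\frac q{\pi^r}-1\Big)\rd\pi^r .
\end{equation}
We have $|\tilde h|\le R$, $|\tilde h-h|\le Q\eta G$, $\|G\|\le Q$ and $|q/\pi^r-1|\le Q\eta$. With \eqref{eq:f}, this gives $|E_j(r)|\le Q\vartheta$. The proposition follows when $D\ge1/Q$.

\emph{Step 5: nearby residuals.} Suppose $D\le1/Q$. Then $|q'/q-1|\le QD\le\frac12$, so the two spaces $\mathcal X$ coincide and their norms are comparable. The ratio $q'/q$ does not depend on $t$, so it commutes with $|\partial_t|^{1/2}$. Using \eqref{eq:coef2}, \eqref{eq:weight} and \eqref{eq:f}, we obtain
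\[
|\mathfrak a(f-f',\phi)|=|(\mathfrak a'-\mathfrak a)(f',\phi)|\le QD\big([f']+\eta^2\|f'\|\big)[\phi]\le QD\eta^2[\phi].
\]
The mean of $f-f'$ is $(f'-1,q'/q-1)$, which is at most $QD\vartheta$ in absolute value. Now \eqref{eq:stab} and \eqref{eq:poinc} give
\[
\|f-f'\|\le QD\vartheta .
\]
Finally, $|\tilde h-\tilde h'|\le Q\eta D$ by \eqref{eq:coef2}. The explicit densities give $|q/\pi^r-q'/\pi^{r'}|\le Q\eta D$ and $|\pi^{r'}/\pi^r-1|\le QD$. Each of the three terms in \eqref{eq:E} therefore changes by at most $Q\vartheta D$ when $r$ is replaced by $r'$.
\end{proof}

\section{Auxiliary results}
We collect the standard facts used above.

\begin{lemma}[\citealp{hs87}]\label{lem:hs}
If $\mu$ satisfies the LSI with constant $\alpha$ and $U$ is bounded, then the probability measure proportional to $e^{-U}\mu$ satisfies the LSI with constant $\alpha e^{-(\sup U-\inf U)}$.
\end{lemma}
We also use that the best LSI constant of $\mathcal N(0,\delta^{-2}I)$ is $\delta^2$, and that the LSI implies the Poincar\'e inequality $\alpha\,\mathrm{Var}_\mu f\le\E_\mu|\nabla f|^2$.

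\begin{lemma}\label{lem:conc}
Let $\zeta_l\in\R^m$ be martingale differences. Suppose that, given the past, $\zeta_l$ is a $c_l$-Lipschitz function of a standard Gaussian vector, with $c_l$ deterministic. If $v=\sum_lc_l^2$, then
\[
\mathbb P\Big(\Big|\sum_l\zeta_l\Big|\ge x\Big)\le2^{m/2}e^{-x^2/(4v)}.
\]
The same bound, with $v=T$, holds for $\sup_{t\le T}|W_t|$, where $W$ is a Brownian motion in $\R^m$.
\end{lemma}
\begin{proof}
Let $\Sigma=\sum_l\zeta_l$. Gaussian concentration, applied at each step, gives $\E e^{u\cdot\Sigma}\le e^{v|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I/(2v))$ gives $\E e^{|\Sigma|^2/(4v)}\le2^{m/2}$. Apply Markov's inequality, or Doob's inequality for Brownian motion.
\end{proof}

\begin{lemma}\label{lem:cm}
Let $A$ be a symmetric measurable set of paths, and let $w(0)=0$ and $\dot w\in L^2$. Then $\mathbb P(W-w\in A)\ge\exp(-\frac12\int|\dot w|^2)\,\mathbb P(W\in A)$.
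\end{lemma}
\begin{proof}
Apply the Cameron--Martin formula, symmetrize under $W\mapsto-W$, and use $\cosh\ge1$.
\end{proof}

\begin{lemma}[\citealp{horn70}]\label{lem:horn}
Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of a Banach space, with $S_0$ and $S_2$ compact and $S_1$ relatively open in $S_2$. Let $\Phi:S_2\to S_2$ be continuous. If $\Phi^k(S_1)\subset S_0$ for all $k_0\le k\le2k_0-1$ and some $k_0\ge1$, then $\Phi$ has a fixed point in $S_0$.
\end{lemma}

\end{document}
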